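# Totally tight cuts simulate cutting-plane proofs for 0–1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P\subseteq[0,1]^n$ be a rational polytope and $c$ an integer vector. A Chvátal–Gomory (CG) cut is *totally tight* at a point if it is derived, with any non-negative multipliers, from inequalities that are tight there. We study the cutting-plane method that solves each linear program lexicographically, adds a totally tight cut at the optimum, and may drop cuts that are slack at the optimum. We prove that, if a bound on $c^Tx$ has a CG proof of length $L$, then some run of this method establishes the bound with a number of cuts polynomial in $L$ and the input size. The run can be computed from the proof in polynomial time. The statement fails for general integer variables, and it fails if an adversary chooses among optimal vertices.

*Keywords:* Integer programming; Cutting planes; Chvátal–Gomory cuts; Cutting-plane proofs; Gomory's method

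## 1. Introduction

Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, with $A$ and $b$ integral. A *Chvátal–Gomory* (CG) *cut* [4,12] is an inequality

$$(\lambda^TA)x\le\lfloor\lambda^Tb\rfloor, \tag{1}$$

where $\lambda\ge0$, $\lambda^TA$ is integral and $\lambda^Tb$ is not. Following [2], we call it *totally tight* (TT) at $x^*\in P$ if every row with a positive multiplier is tight at $x^*$.

Separating CG cuts is $\mathcal{NP}$-hard [9], whereas Letchford [13] showed that TT cuts can be found in polynomial time. Gomory's tableau cuts are TT, and so are the maximally violated mod-$k$ cuts of [2]. We ask how much is lost by using only TT cuts, as in the following scheme for maximizing an integer objective $c^Tx$.

**The TT-method:** Find the point $x^*$ that lexicographically maximizes $(c^Tx,x_1,\dots,x_n)$ over the current system. Stop if there is none, or if $x^*$ is integral. Otherwise, optionally drop some earlier cuts that are slack at $x^*$, add one CG cut of the current system that is TT at $x^*$, and repeat.

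This is Gomory's lexicographic algorithm [12] with a free choice of TT cut. The natural benchmark is a *cutting-plane proof* [6], in which any CG cut may be added at any time. A proof may combine rows that are tight far below the optimum, and the TT-method cannot use such rows. For general integer variables the loss is exponential: there are problems in the plane that one violated CG cut solves, but that need exponentially many TT cuts (Section 5). For 0–1 programs, we show that the loss is only polynomial.

**Theorem 1.** *Let $P\subseteq[0,1]^n$, $c\in\mathbb Z^n$ and $z^*\in\mathbb Z$. Suppose that $L$ successive CG cuts make the system $Ax\le b$, $c^Tx\ge z^*+1$ infeasible. Then some run of the TT-method, started from $Ax\le b$, reaches a linear program that is infeasible or has value at most $z^*$. The number of its cuts and their encoding sizes are polynomial in $L$ and the size of $(A,b,c,z^*)$. Given the $L$ cuts, the run can be computed in polynomial time.*

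Every run is itself a proof. So the fewest iterations needed to establish a bound and the length of its shortest proof are polynomially related. The theorem does not supply a rule for choosing cuts when no proof is given. Also, some of our cuts are deliberately weak, in that their multipliers are not reduced modulo 1.

Basu et al. [1] stress the distinction between cutting-plane proofs and algorithms, citing an example from [14] in which it matters for disjunctive cuts. Schrijver's lifting of cuts from a face [16], used in [6,7,11], readily gives a weaker form of Theorem 1, with a factor $\|c\|_1$ in the bound and a free choice among optimal vertices. Our work lies in removing both. We know of no earlier polynomial simulation by TT cuts. The nearest analogue is the simulation of resolution by clause-learning SAT solvers [15].

Chandrasekaran et al. [3] gave a polynomial cutting-plane algorithm for perfect matching, which also drops cuts. They raised the possibility of good iteration bounds for all 0–1 programs of small Chvátal rank. Since rank $k$ yields proofs of length $n^{O(k)}$ [5], we obtain such a bound for the best choice of cuts.

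**Corollary 1.** *Fix $k$. If $P\subseteq[0,1]^n$ has Chvátal rank at most $k$, then for every integer objective some run of the TT-method reaches the optimal integer value, or proves infeasibility, with polynomially many cuts.*

One should not expect to find these runs efficiently from $A$, $b$ and $c$ alone, since the case $k=1$ is already as hard as lattice problems [8].

Section 2 shows how TT cuts can move the optimum to a chosen point. Section 3 lowers the objective value by one unit, and Section 4 lowers it by many units at once. Section 5 completes the proof and gives the two counterexamples.

## 2. Steering the optimum

Until Section 5, all polytopes are rational and lie in the unit cube. We write $cx$ for $c^Tx$ and call it the *level* of $x$. The *value* of a polytope is its highest level, and its *optimum* is its lexicographic maximizer. Put

$$K(Z):=\{x\in K: cx=Z\},\qquad K[Z]:=\{x\in K: cx\le Z\}.$$

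An affine function is *integral* if its coefficients and constant term are integers. Let $R$ be the current polytope and $x^*$ its optimum. LP duality gives the following criterion.

*If an integral function $\psi$ attains its minimum over $R$ at $x^*$, and $0<\psi(x^*)<1$, then $\psi\ge1$ is a TT cut at $x^*$.*

The criterion depends only on the set $R$, so redundant rows can be ignored. We say that $R$ *leads to* $R'$ if the TT-method can pass from $R$ to $R'$ by cuts that can be computed in time polynomial in the data of the statement concerned. Here $R$ may be given by any system that defines it.

We use a standard consequence of Cramer's rule and duality (see [17, Chapter 10]). For a linear program over a non-empty polytope, there is an integer $\Lambda$ of polynomial size with two properties:

- The vertices and the optimal value have denominators at most $\Lambda$.
- A point that violates each row by at most $\varepsilon$ improves on the optimal value by at most $\Lambda\varepsilon$.

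We call $\Lambda$ a *bound* for the program. The first lemma is a quantitative form of lifting from a face [16].

**Lemma 1.** *Let $\omega$ be integral and non-negative on $R$, and let $G:=R\cap\{\omega=0\}\ne\emptyset$. Suppose that $G$ is defined by rows that each $x\in R$ violates by at most $N\omega(x)$. Let $\Lambda$ be a bound for minimizing $\psi$ over $G$, and let $N'\ge\Lambda N$. Then every minimizer of $\psi$ over $G$ minimizes $\psi+N'\omega$ over $R$.*

**Proof.** For $x\in R$ we have $\psi(x)\ge\min_G\psi-\Lambda N\omega(x)$. □

After $\psi+N'\omega\ge1$ is added, the hypothesis on violations holds for $G\cap\{\psi\ge1\}$, with $N'$ in place of $N$. So the lemma can be iterated, and the size of $N$ grows only additively.

Call $G$ a *leading face* if it arises by fixing an initial segment of $(cx,x_1,\dots,x_n)$ at its optimal values. The optimum stays in a leading face for as long as any of that face remains. Hence a sequence of TT cuts for a leading face lifts to a sequence of TT cuts for $R$.

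**Lemma 2.** *Let $z$ and $k\ge2$ be integers. If $R$ has value less than $z+1$, then $R$ leads to $R[z+1/k]$.*

**Proof.** Suppose that the value is $z+\theta$ with $\theta>1/k$. Put $k':=\min\{k,\lceil2/\theta\rceil-1\}$. Then $1<k'\theta<2$, so $k'(cx-z)\le1$ is a TT cut. Repeating the step replaces $k'$ by $\min\{k,2k'-1\}$. Thus $O(\log k)$ cuts suffice. □

**Lemma 3.** *Suppose that the value $Z$ of $R$ is not an integer. Let $\bar x\in R(Z)$ and $\varepsilon>0$ be rational. Then $R$ leads to a polytope with optimum $\bar x$, by cuts that hold at all points of the cube of level at most $Z-\varepsilon$.*

**Proof.** Some integer multiple of $Z$ has fractional part $f\in[1/3,1/2]$. Hence every constant in $B:=\mathbb Z\cup(\mathbb Z+f)$ agrees with an integral function on the hyperplane $cx=Z$. Consecutive elements of $B$ differ by at most $2/3$.

We treat $j=1,\dots,n$ in turn. At stage $j$, the set
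$$G:=\{x\in R(Z): x_l=\bar x_l\ (l<j)\}$$
is a leading face of the current polytope. It is the zero set of a function $\omega$ as in Lemma 1. Initially, $\omega$ is $Z-cx$ multiplied by the denominator of $Z$.

Let $v$ be the optimum and $g:=v_j-\bar x_j\ge0$. If $q$ is a positive integer, $\beta\in B$ and $0<qv_j-\beta<1$, then $qx_j\le\beta$ is the restriction to $G$ of a TT cut for $G$.

Let $d$ be the denominator of $\bar x_j$. While $g\ge1/d$, take $q:=\lceil1/g\rceil$ and choose $\beta$ with $1/3\le qv_j-\beta<1$. This cut keeps $\bar x$ and reduces $g$ by at least $g/6$. Once $0<g<1/d$, take $q:=d$ and $\beta:=d\bar x_j$. So $O(1+\log d)$ cuts achieve $v_j=\bar x_j$. We lift each of them by Lemma 1.

Lemma 1 now gives a function $\chi:=d(\bar x_j-x_j)+N'\omega$ that is non-negative on the current polytope. Since $|\bar x_j-x_j|\le N'(\omega+\chi)$ there, we can use $\omega+\chi$ at the next stage.

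At points of the cube of level at most $Z-\varepsilon$, we initially have $\omega\ge\varepsilon$. Take each lifting coefficient so large that the lifted function is at least 1 at all those points. Then $\omega\ge\varepsilon$ persists there, and all cuts hold there.

The faces $G$ have descriptions of polynomial size, so the lifting coefficients have polynomial size. The coefficients of $\omega$ involve products of at most $n$ of them. □

The next definition lets us forget about tie-breaking. In it, $K$ is an auxiliary polytope that may extend above the current value.

**Definition.** An integral function $\psi$ is *admissible* for $K$ at level $Z$ if one of the following holds:

- (a) $\psi\ge1$ on $K[Z]$.
- (b) $\psi>0$ on $K(Z)$, and some *witness* $p\in K$ with $cp>Z$ satisfies $\psi(p)\le\psi(x)$ for all $x\in K(Z)$.
- (c) $\psi>0$ on $K[Z]$, and every maximizer of $cx$ over $K$ minimizes $\psi$ over $K$.

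To *impose* $\psi$ is to replace $K$ by $K\cap\{\psi\ge1\}$.

**Lemma 4.** *Suppose that $K'$ arises from $K$ by imposing $T$ functions in turn, each admissible at level $Z$. Let $z$ and $k\ge2$ be integers with $z+1/k\le Z$. Then $K[z+1/k]$ leads to $K'[z+1/(k+T)]$.*

**Proof.** Consider one function $\psi$, and let $R:=K[z+1/k]\ne\emptyset$. In case (a) no cut is needed.

In case (b), the segment from any $x\in K[Z]$ to $p$ meets $K(Z)$ in a point $x'$. Since $\psi(p)\le\psi(x')$, we have $\psi(x)\ge\psi(x')$. So $\psi>0$ on $R$ and $\psi(p)\le\min_R\psi$. Moving a minimizer of $\psi$ over $R$ towards $p$, we see that some vertex $\bar x$ of $R$ at level $z+1/k$ is a minimizer. Steer to $\bar x$ by Lemma 3, with $\varepsilon:=1/k-1/(k+1)$, and add $\psi\ge1$ if it is violated.

In case (c), if $R=K$, the current optimum already minimizes $\psi$, and we add $\psi\ge1$ if it is violated. Otherwise we argue as in (b), with $p$ a maximizer of $cx$ over $K$.

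In every case, Lemma 2 then leads to $(K\cap\{\psi\ge1\})[z+1/(k+1)]$, for which the steering cuts are redundant. Now repeat. □

## 3. Passing one level

A *refutation* of a polytope $Q_0$ is a sequence of integral functions $\varphi_1,\dots,\varphi_L$ such that

$$\varphi_i>0\text{ on }Q_{i-1},\qquad Q_i:=Q_{i-1}\cap\{\varphi_i\ge1\},\qquad Q_L=\emptyset .$$

It also refutes every polytope contained in $Q_0$. The hypothesis of Theorem 1 says that $P\cap\{cx\ge z^*+1\}$ has a refutation of length $L$.

As in [6], we may assume that this refutation has size polynomial in $L$ and the input size. Indeed, each cut can be derived from at most $n$ rows. Taking fractional parts of the multipliers gives a cut that implies the original one in the presence of those rows. The largest coefficient then grows by a factor of at most $n+1$ per cut.

**Lemma 5.** *Let $z$ be an integer, let $R$ have value in $(z,z+1)$, and let a refutation of $R(z)$ be given. Then $R$ leads to $R[z-1/2]$, without dropping cuts.*

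**Proof.** If $R(z)=\emptyset$, the cut $cx\le z$ empties $R$. So let $Q_0:=R(z)\ne\emptyset$. We first arrange that some $w\in Q_0$ satisfies every cut but the last strictly.

Discard each $\varphi_i$ with $Q_i=Q_{i-1}$. Let $j$ be the first index such that $\varphi_j\le1$ on $Q_{j-1}$. Taking convex combinations gives a point $w\in Q_0$, which can be chosen of polynomial size, with $\varphi_i(w)>1$ for $i<j$ and $\varphi_j(w)<1$. The set $Q_j$ is the face of $Q_{j-1}$ on which $\omega:=1-\varphi_j$ vanishes. Lift $\varphi_{j+1},\varphi_{j+2},\dots$ by Lemma 1 until this face is empty, with coefficients so large that the lifted functions exceed 1 at $w$. Then put $\varphi_j$ last. Rename the resulting refutation $\varphi_1,\dots,\varphi_m$.

Let $x^*$ be the optimum of $R$. Choose $\Lambda\ge2$, of polynomial size, such that:

- $\Lambda$ is a bound for minimizing $\varphi_i$ over $Q_{i-1}$, for each $i$;
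- the absolute values of the coefficients of each $\varphi_i$, including the constant term, sum to at most $\Lambda$;
- $cx^*-z\ge1/\Lambda$, and $\varphi_i(w)\ge1+1/\Lambda$ for $i<m$.

Put $N_i:=\Lambda^{4i+1}$ and $k:=4\Lambda N_m$. Define
$$\psi_i:=\varphi_i-N_i(cx-z),\qquad K_i:=R\cap\{\psi_1,\dots,\psi_i\ge1\}.$$
We claim that $\psi_i$ is admissible for $K_{i-1}$ at level $z+1/k$.

A point $x\in K_{i-1}$ violates the rows of $Q_{i-1}$ by at most $N_{i-1}|cx-z|$. Hence $\varphi_i(x)\ge1/\Lambda-N_i|cx-z|$, and $\psi_i\ge1/(2\Lambda)$ at level $z+1/k$.

For a witness, take $p:=w+\tau(x^*-w)$ with $\tau:=1/(2\Lambda N_{i-1})$. For $l<i$ we have $\psi_l(p)\ge1+1/\Lambda-2\tau N_{i-1}=1$, so $p\in K_{i-1}$. Moreover $cp-z\ge\tau/\Lambda\ge\Lambda/N_i>1/k$, and so $\psi_i(p)\le0$. This proves the claim.

By Lemmas 2 and 4, $R$ leads to $K_m[z+1/(k+m)]$. This polytope contains $R[z-1/2]$ and has no point at level $z$. If it lies above level $z$, the cut $cx\le z$ empties it. Otherwise Lemma 2 finishes the proof. □

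When the value is an integer, Lemma 3 does not apply. We then work upwards from the first fractional coordinate.

**Lemma 6.** *Let $R$ have integer value $Z$, and let a refutation of $R(Z)$ be given. Then $R$ leads to $R[Z-1/2]$.*

**Proof.** Let $v$ be the optimum and $v_e$ its first fractional coordinate. For $1\le i\le e$, put
$$\omega_i:=(Z-cx)+\sum_{l<i}|x_l-v_l|,\qquad G_i:=R\cap\{\omega_i=0\}.$$
On the cube, $\omega_i$ is an integral function, and $G_i$ is a leading face of $R$. Let $\Lambda\ge2$ bound the denominators of the vertices of $R$.

For $i=e,e-1,\dots,1$, we remove $G_i$. Every cut added at stage $i$ has the form $\psi+N\omega_i\ge1$, with $N$ so large that the cut is slack wherever $\omega_i\ge1/\Lambda$.

On $G_e$, the maximum of $x_e$ lies in $(0,1)$. Apply Lemma 5 to $G_e$, with objective $x_e$ and $z=0$. This empties $G_e$. Lift the cuts by Lemma 1.

Now let $i<e$. If $G_i=G_{i+1}$, there is nothing to do. Otherwise $v_i=1$, and $G_i$ contains a point with $x_i=1-1/\Lambda$. All cuts retained from earlier stages are slack wherever $x_i\le1-1/\Lambda$ in $R$. So the current optimum lies in $G_i$ and has $1-1/\Lambda<x_i<1$. By Lemma 1,

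$$\Lambda(1-x_i)+N\omega_i\ge1 \tag{2}$$

is a TT cut for large $N$. Add it, and drop the cuts of earlier stages, which are slack at the new optimum. What remains of $G_i$ is $G_i\cap\{x_i\le1-1/\Lambda\}$. Remove it by Lemmas 5 and 1, as before.

After stage 1, the polytope has value less than $Z$ and contains $R[Z-1/2]$. Now apply Lemma 2.

It remains to bound $N$ in (2). The unlifted functions $\psi$ have polynomial size, uniformly over the stages. The earlier cuts present when (2) is added all come from a single stage $l$. Treat $\omega_l$ as an extra variable, so that their lifting coefficients occupy a single column. By Cramer's rule, $N$ need only exceed the largest of them by a factor of polynomial size. So sizes grow additively over the stages. □

## 4. Passing many levels

There may be exponentially many integer levels above $z^*$. We pass them in large groups by working with a rounded multiple of $c$, a device used in [10] to bound the Chvátal rank. The difficulty is that our cuts must still be TT at an optimum of $c$ itself.

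Fix the refutation $\varphi_1,\dots,\varphi_L$ of $P\cap\{cx\ge z^*+1\}$. A *literal* is one of the functions $x_j$ and $1-x_j$. For a literal $s$, put
$$F^s_i(z):=P(z)\cap\{s=0,\ \varphi_1,\dots,\varphi_i\ge1\}.$$

Choose a power of two $\Gamma\ge10^4n$, of polynomial size, with two properties. First, the absolute values of the coefficients of each $\varphi_i$, including the constant term, sum to at most $\Gamma$. Second, $\Gamma$ is a bound for every feasible program that optimizes a literal or some $\varphi_i$ over $P(z)$, for integer $z$, subject to any of the further rows $s=0$ and $\varphi_l\ge1$.

For all $s$ and $i$, consider these functions of $z$:

$$\min_{P(z)}s,\qquad \min_{F^s_{i-1}(z)}\varphi_i,\qquad 1-\min_{F^s_{i-1}(z)}\varphi_i,\qquad 1-\max_{F^s_{i-1}(z)}\varphi_i. \tag{3}$$

Each is convex or concave on the interval where it is defined, so it has at most two monotone pieces. At integers, its non-zero values have absolute value between $1/\Gamma$ and $\Gamma+1$. We can therefore split the integers $z>z^*$ with $|z|\le\|c\|_1$ into $O(nL\log\Gamma)$ intervals, called *bands*, such that on each band each function in (3) is

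- undefined throughout, or
- zero throughout, or
- of constant sign, varying by a factor of at most $3/2$.

The bands can be computed by linear programming and binary search.

For the rest of this section, $Z$ and $Z+D$ are integers in one band, with $D\ge1$ and $P(Z)\ne\emptyset$. Admissibility refers to level $Z$. The *height* of a point $x$ is $1000n(cx-Z)/D$. Rounding the coefficients of this affine function gives an integral function $u$ that differs from the height by at most $n$ on the cube.

The plan is to cut a notch in each of the faces $x_j=0$ and $x_j=1$, using the refutation. We then turn the two steep inequalities that form the notches towards each other, until they meet well below level $Z$. The next lemma cuts a notch. Put $M:=\Gamma^{5L+2}$.

**Lemma 7.** *Let $s$ be a literal that vanishes at some, but not all, points of $P(Z)$. Let $\hat P\subseteq P$ be a polytope containing $P[Z+D]\cap\{s\le1/2\}$. By imposing $O(nL)$ admissible functions, computable in polynomial time, we can turn $\hat P$ into*
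$$\hat P\cap\{as-u-20n\ge0\}$$
*for some integer $a\in[M/2,M]$.*

**Proof.** Write $F_i$ for $F_i^s$. Put
$$y:=Ms,\qquad \tilde\varphi_i:=\varphi_i+\Gamma^2s,\qquad N_i:=\Gamma^{5i}.$$
We maintain an inequality $r\ge0$, where $r=\rho y-u-t$ is integral. Initially $\rho=1$ and $t=-n$. Then $r\ge0$ on $P[Z]$, so $r+1$ is admissible by (a).

There are $21n$ rounds. Each increases $t$ by one and decreases $\rho$ by at most $2\Gamma^{-5}$. Thus $\rho\ge3/4$ throughout, and

$$y\le2r+42n\quad\text{at all points of }P(Z)\text{ with }r\ge0. \tag{4}$$

A round processes $\varphi_1,\varphi_2,\dots$ in turn, and step $i$ decreases $\rho$ by at most $1/N_i$. Before step $i$, the polytope is

$$K=\{x\in\hat P:\ r\ge0,\ \ \tilde\varphi_l+N_lr_l\ge1\ \ (l\in J)\}. \tag{5}$$

Here $J\subseteq\{1,\dots,i-1\}$, and $r_l\ge r$ is the function $r$ as it stood after step $l$. The set $F_{i-1}(Z)$ is non-empty, and the rows $\varphi_l\ge1$ with $l\notin J$ can be omitted from its definition.

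Let $m>0$ and $m^+$ be the minimum and maximum of $\varphi_i$ over $F_{i-1}(Z)$. If $m\ge1$, skip step $i$. Otherwise write $N:=N_i$ and $\tilde\varphi:=\tilde\varphi_i$. Call a point of $K(Z)$ *far* if $Nr>2\Gamma$, and *near* otherwise. In the following two claims, $0\le\kappa\le1/(100n)$.

*Claim 1. At far points, $Nr-\kappa y\ge\Gamma+1$, and hence $\tilde\varphi+Nr-\kappa y\ge1$. At near points, $y\le44n$ and $m-\Gamma^{-2}\le\tilde\varphi\le m^++\Gamma^{-2}$.*

By (4), $\kappa y\le r+1/2$, which gives the statement for far points. At a near point $r\le1$, so $y\le44n$. For $l\in J$ we have $r_l\le r+2y/N_{l+1}$, and so
$$\varphi_l\ge1-\Gamma^2s-N_lr-2\Gamma^{-5}y\ge1-3\Gamma^{-4}.$$
Also $\Gamma^2s\le\Gamma^{-4}$. The point therefore violates the rows of $F_{i-1}(Z)$ by at most $3\Gamma^{-4}$. So $\varphi_i$ is within $3\Gamma^{-3}$ of $[m,m^+]$, and the claim follows.

*Claim 2. For each $p\in F_{i-1}(Z+D)$, there is a point $p_\kappa\in K$ above level $Z$ at which*
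$$Nr=\kappa y,\qquad y\ge997n,\qquad \varphi_i(p)\le\tilde\varphi\le\varphi_i(p)+\Gamma^{-2}.$$

Take $q\in P(Z)$ with $s(q)\ge1/\Gamma$, and consider $p+\varepsilon(q-p)$ for $0\le\varepsilon\le\Gamma^2/M$. These points lie in $\hat P$, above level $Z$, and have $997n\le u+t\le1021n$. Along the segment, each $\tilde\varphi_l$ increases by an amount between $0$ and $\Gamma^{-2}$, while $y$ grows from $0$ to at least $\Gamma$. So $(\rho-\kappa/N)y=u+t$ at some point of the segment. This point has $r\ge0$ and $\tilde\varphi_l\ge1$ for $l<i$. Hence it satisfies (5), and the claim follows.

Put $\gamma:=\min\{m,1-m\}\ge1/\Gamma$. By the definition of a band,

$$\min_{F_{i-1}(Z+D)}\varphi_i\le m+\gamma/2\le1-\gamma/2. \tag{6}$$

Let $\mu$ be a power of two in $[\gamma/(400n),\gamma/(200n)]$. Then $\mu y\le0.22\gamma$ at near points, and $\mu y\ge2\gamma$ at every $p_\kappa$. Since $\mu\ge\Gamma^{-2}$, the function $\mu y/N$ is integral.

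First impose
$$\psi:=\tilde\varphi+Nr-\mu y.$$
By Claim 1, $\psi\ge m-\gamma/4>0$ on $K(Z)$. If $p$ attains the minimum in (6), then $\psi(p_0)\le m-\gamma$. So $p_0$ is a witness. There are now two cases.

*Case 1: $m^+\ge1$.* We use two more functions to cancel the term $\mu y$, which would otherwise disturb later steps. The set $F_i(Z)$ is non-empty, so $i<L$, and $F_i(Z+D)$ is non-empty by the definition of a band. Put $r':=r-2\mu y/N$.

Impose $r'+1$. At level $Z$, Claim 1 gives $Nr'\ge-\gamma/2$, so $r'+1>0$. Take any $p\in F_i(Z+D)$. At $p_\mu$ we have $\psi=\tilde\varphi\ge1$ and $Nr'=-\mu y\le-2\gamma$. So $p_\mu$ is a witness.

Next impose $\psi':=\tilde\varphi+Nr'=\psi-\mu y$. At level $Z$, Claim 1 and $\psi\ge1$ give $\psi'\ge1-\gamma/4$. By (6) and convexity, some $p\in F_{i-1}(Z+D)$ has $\varphi_i(p)=1-\gamma/2$. At $p_{2\mu}$ we have $r'=0$ and $\psi=\tilde\varphi+\mu y\ge1$, so this point lies in the current polytope. It is a witness, because there $\psi'=\tilde\varphi\le1-\gamma/4$.

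The inequalities $r'\ge0$ and $\psi'\ge1$ imply $r\ge0$ and $\psi\ge1$. So (5) is restored, with $r'$ in place of $r$ and with $i$ added to $J$.

*Case 2: $m^+<1$.* Put $\gamma':=1-m^+\ge1/\Gamma$. Let $\mu'$ be a power of two in $[\gamma'/(400n),\gamma'/(200n)]$, and impose the integral function
$$r':=r-(\mu+\mu')y/N.$$
It is positive at far points. At near points with $\psi\ge1$,
$$Nr'=\psi-\tilde\varphi-\mu'y\ge\gamma'-\Gamma^{-2}-0.22\gamma'>0.$$
By the definition of a band, some $p\in F_{i-1}(Z+D)$ has $\varphi_i(p)\ge1-3\gamma'/2$. At $p_{\mu+\mu'}$ we have $r'=0$ and $\psi=\tilde\varphi+\mu'y\ge1$. So this point is a witness.

On $P$, the new inequality $r'\ge1$ implies all those imposed earlier in the round, because $\tilde\varphi_l\ge-\Gamma$ and $N_l\ge\Gamma+1$. The round ends, with $r'-1$ in place of $r$.

Since $F_L(Z)=\emptyset$, every round reaches Case 2. After the last round, $t=20n$. □

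**Lemma 8.** *For any variable $x_j$, we can compute in polynomial time a sequence of admissible functions that turns $P$ into a polytope $K$ of one of two kinds:*

- *(i) $K$ is $P\cap\{x_j=0\}$ or $P\cap\{x_j=1\}$.*
- *(ii) $K$ has value at most $Z-D/1000$. Moreover, $K$ is empty, or $\dim K=\dim P$, or $x_j$ is constant and fractional on $K$.*

**Proof.** Let $s$ and $s'=1-s$ be the two literals of $x_j$. Their roles are symmetric, and primes denote objects belonging to $s'$. Let $\sigma$ and $\sigma_D$ be the minima of $s$ over $P(Z)$ and $P(Z+D)$.

If $\sigma>0$ and $\sigma_D\le\sigma$, then $s$ is admissible by (b), and we obtain (i). So assume, for both literals, that either $\sigma=\sigma_D=0$ or $0<\sigma<\sigma_D\le3\sigma/2$. Put $W:=1-\sigma-\sigma'$, the width of $P(Z)$ in direction $x_j$. Since $\sigma_D\le1-\sigma'_D\le\sigma+W$, we have
$$W>0,\qquad \sigma_D-\sigma\le\min\{\sigma,W\}.$$
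By convexity, some $q\in P$ of height $4n$ has $s(q)\le\sigma+\min\{\sigma,W\}/250$.

Put $\bar s:=\sigma+W/2$ and $t:=\lceil40n\bar s/W\rceil\ge20n$. Note that $\bar s+\bar s'=1$. A *roof* for $s$ is an integral function $\alpha=as-u-t$ such that
$$\alpha(q)\le0\qquad\text{and}\qquad h:=a\bar s-t\ge-3n.$$
Since $\bar s\ge W/2$, a roof has $a\ge34n/W$. Since $s(q')\ge\bar s+W/4$ and $u(q')\le5n$, it follows that

$$\alpha(q')\ge h+aW/4-5n>0. \tag{7}$$

*Finding the roofs.* If $\sigma=0$, then $t=20n$. Lemma 7 supplies a roof, because $s(q)=0$ and $\bar s\ge1/(2\Gamma)$. If also $\sigma'=0$, we apply that lemma a second time with $\hat P:=P\cap\{\alpha\ge0\}$. This is allowed, as $\alpha\ge M/4-1021n\ge0$ on $P[Z+D]\cap\{s'\le1/2\}$.

After this, for each literal with $\sigma>0$, take $a:=\lceil(t+n)/\sigma\rceil$. Then $h\ge n$, and

$$a\sigma\le t+2n,\qquad a\min\{\sigma,W\}\le(t+2n)\min\{1,W/\sigma\}\le63n. \tag{8}$$

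As $u(q)\ge3n$, this gives $\alpha(q)\le0$. Also $\alpha\ge0$ on $P(Z)$. Considering segments to $q$ shows that $\alpha\ge0$ on $P[Z]$. So $\alpha+1$ is admissible by (a).

We now have $K=P\cap\{\alpha\ge0,\ \alpha'\ge0\}$, where $\alpha$ and $\alpha'$ are roofs.

*Turning the roofs.* Suppose that $h\ge h'$ and $h>-2n$. Put
$$s_0:=\min\{\bar s,(t+n)/a\},\qquad \Delta:=\lceil1/s_0\rceil-1.$$
Since $0<s_0<1$, we have $1/2\le\Delta s_0<1$. Also $as_0-t=\min\{h,n\}$, so $as_0>1$ and $\Delta<a$. We replace $\alpha$ by $\alpha-\Delta s$. This is again a roof, because its value of $h$ exceeds $\min\{h,n\}-1$.

We must show that $\psi:=\alpha-\Delta s+1$ is admissible. Let $x\in K[Z]$. If $s(x)\le s_0$, then $\psi(x)\ge1-\Delta s_0$. If $s(x)>s_0$, then $u(x)\le as_0-t$. This follows from $\alpha'(x)\ge0$ and $h'\le h$ when $s_0=\bar s$, and from $u(x)\le n$ otherwise. Thus $\alpha(x)\ge a(s(x)-s_0)$. In both cases,

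$$\psi(x)\ge1-\Delta s_0>0. \tag{9}$$

Suppose that $K$ has a point of height at least $4n$. As $\alpha(q)\le0<\alpha'(q)$, the segment from that point to $q$ contains some $p\in K$ with $\alpha(p)=0$. Then $as(p)=u(p)+t\ge t+n$, so $s(p)\ge s_0$. By (9), $p$ is a witness.

Otherwise every point of $K$ lies below $q$ and $q'$. Every maximizer of $cx$ over $K$ then has $\alpha=0$, or we could move it towards $q$. Likewise it has $\alpha'=0$. Now $\psi$ differs by a constant from $(1-\theta)\alpha+\theta\alpha'$, where $\theta:=\Delta/(a+a')\in(0,1)$. So (c) holds.

*Counting the turns.* Each turn lowers $h$ by at least $1/2$. If $\sigma\ge W$, then initially $h\le34n$ by (8), so this roof is turned $O(n)$ times. If $\sigma<W$, then $t\le61n$. In that case, while $h>n$, each turn multiplies $a$ by at most $1-1/(124n)$. As $a$ has polynomial size, the number of turns is again polynomial.

We stop when $h,h'\le-2n$. Every point has $s\le\bar s$ or $s'\le\bar s'$, so $u\le-2n$ on $K$. Thus all heights in $K$ are at most $-n$, and the value is at most $Z-D/1000$.

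If $\alpha$ and $\alpha'$ are both positive at some point of $K$, then $\dim K=\dim P$. The same holds if just one is positive, since by (7) a small move towards $q$ or $q'$ makes both positive. Otherwise $\alpha=\alpha'=0$ on $K$. The difference $\alpha-\alpha'$ is an increasing function of $s$ alone, negative at $q$ and positive at $q'$. So $s$ is constant on $K$ and lies strictly between 0 and 1. □

## 5. The simulation and its limits

**Proof of Theorem 1.** We proceed in phases, and stop as soon as the polytope is empty or has value at most $z^*$. If the value is ever in $(z^*,z^*+1)$, the cut $cx\le z^*$ finishes the run.

At the start of a phase, the current polytope is $P[V]$, where $V$ is its value. Here $P$ may have been replaced by a face on which some variables are fixed, in which case the bands are those of that face. Put $Z:=\lceil V\rceil$, and let $Z+D$ be the top of the band containing $Z$.

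- If $V=Z$, apply Lemma 6.
- If $V<Z$, and either $D<2000$ or $P(Z)=\emptyset$, apply Lemma 5 with $z=Z-1$.
- Otherwise, apply Lemma 8 to an unfixed variable, and carry out its sequence by Lemmas 2 and 4.

In outcome (i) of Lemma 8, we replace $P$ by $K$ and end the phase. This happens at most $n$ times.

In outcome (ii), the current polytope is $K$, and we must drop its cuts. If $x_j$ is constant and fractional on $K$, one cut empties it. So let $\dim K=\dim P$. If the value is an integer, apply Lemma 6. The current polytope $R$ then has value $V'\in(z,z+1)$ for some integer $z$. If $R(z)=\emptyset$, the cut $cx\le z$ empties it. Otherwise $\dim R=\dim P$.

Let $k$ be the least positive integer with $z+1/k<V'$. Take a point $\bar x$ of polynomial size in the relative interior of $R$, at level $z+1/k$. Every current row is either slack at $\bar x$ or holds with equality throughout $P$. Pass to $R[z+1/k]$ by Lemma 2, and steer to $\bar x$ by Lemma 3, with $\varepsilon:=1/k-1/(k+1)$. Then drop all cuts that are slack at $\bar x$.

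Dropping these cuts does not change the affine hull, so fixed variables stay fixed. The polytope now lies in $P[z+1/k]$ and contains $P[z+1/(k+1)]$. Lemma 2 leads to the latter, and the phase ends.

We now count phases. A phase of the first kind makes the value fractional. One of the second kind lowers $Z$ by one, and the case $P(Z)=\emptyset$ occurs at most once for each $P$. Outcome (ii) lowers $Z$ by at least $D/1000-1\ge D/2000$. Within a band, $D$ therefore grows geometrically. So for each $P$, each band takes $O(\log(\|c\|_1+2))$ phases, and the total is polynomial.

Finally, sizes do not accumulate between phases. A phase that fixes no variable ends at a half-integer level, or at a level determined by the polytope $K$ of Lemma 8, whose size does not depend on earlier phases. A phase that fixes a variable ends at the value of a face of the original polytope, or increases the integer $k$ of Lemma 4 by one. □

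The restriction to the unit cube is needed. The following example is a variant of the familiar triangles of large Chvátal rank (see [17, Chapter 23]).

**Proposition 1.** *Let $k$ be a positive integer, and maximize $x_2$ subject to*
$$x_2+6kx_1\le4k,\qquad x_2-6kx_1\le-2k,\qquad x_2\ge0.$$
*One CG cut, violated by the optimum, proves integer infeasibility. The TT-method needs at least $k$ cuts.*

**Proof.** The constraints imply $1/3\le x_1\le2/3$, so the CG cut $x_1\le0$ suffices.

We claim that after $i<k$ TT cuts, every row other than $x_2\ge0$ has a positive coefficient on $x_2$ and holds at $(1/2,k-i)$. This is true for $i=0$. If it is true for $i$, then the value is positive, so $x_2\ge0$ is slack at the optimum. The next cut therefore has a coefficient of at least 1 on $x_2$. Rounding lowers its right-hand side by less than 1, so it holds at $(1/2,k-i-1)$, as do the earlier rows. □

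Some assumption on tie-breaking is also needed. We use a counting argument in the style of [5].

**Proposition 2.** *For each $n\ge3$, there is a polytope in $[0,1]^{2n}$, defined by $O(n)$ rows, that one CG cut empties, but that needs at least $2^{n-1}$ TT cuts if $c=0$ and an adversary chooses the optimal vertex.*

**Proof.** Let $G$ consist of the points $(x,y)$ such that, for every $i$ modulo $n$, the triple $(x_i,x_{i+1},y_i)$ lies in the convex hull of the 0–1 triples with even sum. Let $P:=G\cap\{1\le3x_1\le2\}$. The CG cut $x_1\le0$ empties $P$.

For each $y\in\{0,1\}^n$ of odd sum, the only point of $G$ with this $y$ is $v_y:=(\frac12\mathbf 1,y)$. So $v_y$ is a vertex of $P$. The adversary returns such a vertex for as long as one survives. The two extra rows are slack there, so by induction every cut is valid for the integral hull of $G$.

For $y$ of even sum, $(\frac12\mathbf 1,y)$ is the midpoint of two integer points of $G$. Given distinct odd vectors $y$ and $y'$, exchange their entries in one position where they differ. This gives two even vectors with the same midpoint. Hence the midpoint of $v_y$ and $v_{y'}$ lies in the integral hull of $G$, and no cut removes both points. □

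Two questions remain open. We do not know whether Theorem 1 holds when no cut may be dropped, or when all multipliers must lie in $[0,1)$, as they do in the cuts produced in [12,13].
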